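# On the Shapes of Conditional Modes under Linear Quantile Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how well the conditional mode of a linear quantile model can approximate a given function of $p\ge2$ covariates. If the mode is unique everywhere, its graph is ruled, so it cannot approach a strictly convex or concave function. If ties are allowed on a null set, every continuous function can be approached, but the conditional densities may need many peaks. With $K$ peaks, the best error for any $C^2$ function with a nondegenerate interior extremum has exact order $K^{-2/p}$. We also find the exact order for every Hölder class, which has three regimes. Thus the dimension, although absent from the convergence rates of quantile-based modal regression, reappears in its approximation error.

## 1 Introduction

Modal regression describes a response by its most likely value given the covariates. Linear modal regression [7, 15] has a convergence rate whose exponent does not depend on the number $p$ of covariates, but it allows only affine mode functions. Nonparametric modal regression [2] allows any smooth mode function, but its rate deteriorates with $p$.

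Ohta and Hara [11] introduced a third approach. They fit linear quantile regressions at many levels and, at each covariate value, select the level where the fitted quantiles are closest together. Ota, Kato and Hara [12], in a paper superseding [11], derived the limiting distribution. Zhang, Kato and Ruppert [16] and Finn and Horta [6] studied smoothed versions. This approach appears to combine the strengths of the other two. Its rates are dimension-free, and its mode function can be nonlinear because the selected level moves with the covariates.

This raises two questions that, to our knowledge, have not been studied. Which nonlinear mode functions are compatible with linear quantiles? And how complicated must the conditional densities be for the mode to come close to an incompatible function? The evidence for flexibility in [12, 16] is an example with one covariate. Yang and Tokdar [14] parametrized non-crossing quantile planes, but that parametrization does not describe their modes.

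We give two answers. First, an everywhere unique mode, as assumed in [6, 11, 12], is affine along some hyperplane through each point. In particular, it has no strict interior optimum when $p\ge2$.

Second, we allow ties on a null set and find the exact trade-off between accuracy and the number of peaks of the conditional density. Bringing the mode within $\varepsilon$ of a paraboloid takes order $\varepsilon^{-p/2}$ peaks. Our lower bounds hold for the mean error and the mean number of peaks. The matching upper bounds hold for the maximal error and the maximal number of peaks.

Section 2 sets up the problem, and Section 3 constructs a model with a prescribed approximate mode. Section 4 contains the main theorems, which Section 5 compares with earlier work. Section 6 treats fitted models, growing dimension and a single covariate. Section 7 concludes.

**Notation.** The covariate space is $\mathcal X=[0,1]^p$, as in the experiments of [11]. The intercept is not counted in $p$, and $p\ge2$ except in Theorem 6.3. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_1,\|\cdot\|_\infty$ for norms on $\mathcal X$. For $\alpha>0$ and $l=\lceil\alpha\rceil-1$, the class $\mathcal H^\alpha$ consists of functions on $\mathbb R^p$ whose partial derivatives of orders $0,\dots,l$ are bounded by 1, those of order $l$ being $(\alpha-l)$-Hölder with constant 1. Positive constants $c,C$ may change from line to line, and $a\asymp b$ means $cb\le a\le Cb$.

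## 2 Preliminaries

### 2.1 Modes of Linear Quantile Models

A linear quantile model [8] has conditional quantile function and sparsity function
$$Q(\tau|x)=\beta_0(\tau)+x^\top\beta(\tau),\qquad s(\tau|x)=\partial_\tau Q(\tau|x).$$
The conditional density satisfies $f(Q(\tau|x)|x)=1/s(\tau|x)$. Hence the conditional mode is
$$m(x)=Q(\tau_m(x)|x),\qquad \tau_m(x)\in\operatorname*{arg\,min}_\tau s(\tau|x).$$
Both $Q$ and $s$ are affine in $x$. Where the minimizer is not unique, $\|m-g\|_\infty$ refers to the worst choice.

### 2.2 Number of Peaks

For a real function $\phi$ on a linearly ordered set, let $\operatorname{pk}(\phi)$ be the supremum of all $n$ for which there are points $u_1<v_1<u_2<\dots<v_{n-1}<u_n$ with
$$\phi(v_i)<\min\{\phi(u_i),\phi(u_{i+1})\}\quad\text{for all }i.$$
A unimodal function has one peak, and restriction to a subset cannot increase $\operatorname{pk}$. We put
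$$k(x)=\operatorname{pk}(f(\cdot|x))=\operatorname{pk}(-s(\cdot|x)),\qquad \bar k=\int_{\mathcal X}k(x)\,dx .$$
The function $k$ is lower semicontinuous, so $\bar k\in[1,\infty]$ is well defined.

## 3 Proposed Construction

Let $g\in\mathcal H^\alpha$ with $0<\alpha\le2$, and write $x=(x',x_p)$. We tilt $g$ in the direction $x_p$, divide the cube into columns of width $\delta$, and slice each column along approximate level sets. Each slice receives one quantile level.

The slices must be visited in order of height, because quantile planes cannot cross. At each height we visit them row by row and make the sparsity convex along each row. A whole row then costs only one peak.

> **Algorithm 1 (A linear quantile model with mode close to $g$).**
>
> **Input:** $g\in\mathcal H^\alpha$ and $\delta\in(0,1]$ with $1/\delta$ an integer.
>
> 1. Put $\varepsilon=\delta^\alpha$, $M=2\max\{1,\delta^{\alpha-1}\}$ and $\tilde g(x)=g(x)+Mx_p$. Take heights $y_i=-1+i\varepsilon$ for $0\le i\le I=\lceil(M+2)/\varepsilon\rceil$, and columns $z\in\{0,\delta,\dots,1\}^{p-1}$.
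> 2. For each $(i,z)$, choose $\xi\in\{z\}\times\mathbb R$ with $\tilde g(\xi)=y_i$. Put $P_{i,z}(x)=x_p-\xi_p$ if $\alpha\le1$, and $P_{i,z}(x)=\nabla\tilde g(\xi)^\top(x-\xi)$ otherwise.
> 3. Put $\ell_{i,z}(x)=|z|^2-2z^\top x'-\eta\sum_{l<i}P_{l,z}(x)$. Choose $\eta>0$ so that the last term always has absolute value at most $\delta^2/4$ on $\mathcal X$.
> 4. List these functions as $\ell_1,\dots,\ell_N$ in lexicographic order of $(i,z_1,\dots,z_{p-1})$. Choose $v_1<\dots<v_N$ with $v_j\in[y_i,y_i+\varepsilon)$ when $\ell_j$ has height index $i$.
> 5. Put $v_0=v_1-1$, $v_{N+1}=v_N+1$, $\ell_0=\ell_1+1$ and $\ell_{N+1}=\ell_N+1$. Let $\ell(v,x)$ interpolate the points $(v_j,\ell_j(x))$ linearly in $v$.
>
> **Output:** With $v=v_0+\tau(v_{N+1}-v_0)$,
> $$Q(\tau|x)=v-Mx_p+\eta'\int_{v_0}^v\ell(u,x)\,du .$$
> Here $\eta'>0$ is so small that, on $\mathcal X$, $1+\eta'\ell>0$ and the last term has absolute value at most $\varepsilon$.

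The point $\xi$ exists because $g$ is bounded and continuous.

## 4 Theoretical Analyses

Each theorem is followed by an overview of its proof. Complete proofs are in the Appendix.

**Assumption 4.1.** By a *model* we mean a function $Q$ with the following properties.

- **A0.** $Q(\tau|x)=\beta_0(\tau)+x^\top\beta(\tau)$, with $\beta_0,\beta$ continuously differentiable on $(0,1)$.
- **A1.** $s(\tau|x)>0$ on $(0,1)\times\mathcal X$.
- **A2.** Some compact interval $\mathcal T\subset(0,1)$ contains a minimizer of $s(\cdot|x)$ for every $x\in\mathcal X$. The minimizer is unique for almost every $x$.

A1 prevents quantile crossing. A2 weakens the uniqueness assumption of [11], so that the mode may jump where two peaks tie. No bounds on the coefficients or the densities are imposed.

### 4.1 Everywhere Unique Modes

**Theorem 4.1 (Ruled structure).** *Suppose that a model has a unique mode at every $x\in\mathcal X$. Then every interior point of $\mathcal X$ lies on a hyperplane $H$ such that $\tau_m$ is constant and $m$ is affine on $H\cap\mathcal X$. In particular, $\|m-|x|^2\|_\infty\ge1/8$.*

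**Proof Overview.** The function $\tau_m$ is continuous and has convex level sets. Its sublevel and superlevel sets are therefore cut out by half-spaces.

Saddles do occur. With $t=(1+x_1)/3$, the model $Q(\tau|x)=\tau^3/6-t\tau^2/2+(1+x_2)\tau$ has $k\equiv1$ and $m(x)=(1+x_2)t-t^3/3$. The Hessian of $m$ has one positive and one negative eigenvalue.

### 4.2 The Cost of Curvature

Two eigenvalues of the same sign force many peaks.

**Theorem 4.2 (Lower bound for a fixed target).** *Let $g$ be continuous on $\mathcal X$ and $C^2$ near an interior point $x_0$. Suppose that, for some $q\ge2$, $\nabla^2g(x_0)$ has $q$ positive eigenvalues or $q$ negative eigenvalues. Then there is $c_g>0$ such that every model satisfies*
$$\|m-g\|_1\ge c_g\,\bar k^{-2/q}.$$

**Proof Overview.** Take $q=p$ and discretize $\tau$. The covariate space splits into convex cells, one for each selected level. Consecutive cells are separated by hyperplanes, and the total movement of these hyperplanes is $O(\bar k)$.

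Error $\varepsilon$ forces most of the volume into cells of diameter $O(\sqrt\varepsilon)$. A quantile plane meets the graph of $g$ above a convex hypersurface, which must be covered by cells with nearby levels. A telescoping argument shows that, at unit curvature, this takes movement of order $\varepsilon^{-(p-2)/2}$. There are of order $1/\varepsilon$ disjoint groups of levels, which gives $\varepsilon^{-p/2}$ in total.

### 4.3 Exact Approximation Rates

Define
$$r(\alpha,p)=\begin{cases}\alpha/(p-1),&0<\alpha\le1,\\ \alpha/(p-2+\alpha),&1\le\alpha\le2,\\ 2/p,&\alpha\ge2.\end{cases}$$

**Theorem 4.3 (Exact rates).** *There are $c,C>0$, depending only on $\alpha$ and $p$, such that the following hold for every $K\ge1$.*

*(i) For every $g\in\mathcal H^\alpha$, some model satisfies $\sup_xk(x)\le K$ and $\|m-g\|_\infty\le CK^{-r(\alpha,p)}$.*

*(ii) For some $g\in\mathcal H^\alpha$, every model with $\bar k\le K$ satisfies $\|m-g\|_1\ge cK^{-r(\alpha,p)}$.*

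**Proof Overview.** For (i), we count the rows in Algorithm 1. For (ii), we add an oscillation of wavelength $\delta$ and height $\delta^\alpha$ to a paraboloid. The oscillation forces small cells, and the paraboloid supplies the convex hypersurfaces.

Together, Theorems 4.2 and 4.3 give the exact order $K^{-2/p}$ for *each* $g\in C^2(\mathbb R^p)$ whose Hessian is definite somewhere inside $\mathcal X$. Applying Theorem 4.3(i) in dimension $q$ to $x_1^2+\dots+x_q^2$, after a cutoff and scaling, shows that Theorem 4.2 is sharp for every $q$. With two covariates, a paraboloid is as hard as the worst Lipschitz function: both have rate $1/K$.

## 5 Comparisons to Existing Results

We compare our theorems with one statistical result and one from approximation theory. Neither is used in the proofs.

**Result 5.1 (Quantile-based modal regression [16]).** *Assume linear quantiles, three bounded derivatives of the conditional density, and a unique nondegenerate mode at each point of a compact set. Under further regularity conditions, the mode can be estimated uniformly on that set at rate $(n/\log n)^{-2/7}$ from $n$ observations.*

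In [16] this rate is contrasted with the rate $n^{-2/(p+7)}$ of the kernel method [2]. Our results leave both rates intact and describe the targets to which the faster one applies. When the set is a cube, these targets are ruled. Allowing ties does not remove the obstruction, since a bounded number of peaks leaves a positive approximation error. The obstruction comes from linear quantiles alone: $Y=g(X)+e$ with independent standard normal $e$ has mode $g$ and one peak.

**Result 5.2 (Piecewise affine approximation; see [4]).** *Functions in $\mathcal H^\alpha$ can be approximated uniformly with error $O(N^{-\min\{\alpha,2\}/p})$ by functions that are affine on each of $N$ cubes.*

The number of peaks bounds neither the number of pieces nor the number of parameters. Already the models with $k\equiv1$ form an infinite-dimensional class. Lower bounds that count pieces or parameters therefore do not apply, and for $\alpha<2$ our exponent is strictly larger than $\alpha/p$.

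Several of our tools have earlier sources. The separation argument for Theorem 4.1 is familiar from property elicitation [9]. The cells form a power diagram [1]. Lemma A.1 localizes the classical relation between total curvature and the mean number of extrema of projections [10]. Slicing along approximate level sets is used for piecewise constant approximation in [3]. The main new steps are Lemmas A.2 and A.3 and the ordering in Algorithm 1.

## 6 Some Extensions

### 6.1 Fitted Models

Let $\hat Q(\tau|\cdot)$ be any affine fits and let $T$ be a finite set of levels. Put
$$\hat s(\tau|x)=\frac{\hat Q(\tau+h|x)-\hat Q(\tau-h|x)}{2h},\qquad \hat m(x)=\hat Q(\hat\tau(x)|x),$$
where $\hat\tau(x)$ is the smallest minimizer of $\hat s(\cdot|x)$ on $T$. When $\hat s>0$, this is the estimator of [11]. Let $\hat k$ be the mean over $\mathcal X$ of the number of peaks of $-\hat s(\cdot|x)$ on $T$.

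**Theorem 6.1.** *Let $g$ and $q$ be as in Theorem 4.2. Then $\|\hat m-g\|_1\ge c_g\hat k^{-2/(q-1)}$. If $\hat Q(\cdot|x)$ is nondecreasing on $T$ for every $x\in\mathcal X$, then $\|\hat m-g\|_1\ge c_g\hat k^{-2/q}$.*

These bounds are deterministic. They hold for every dataset, bandwidth and grid, whether or not the true quantiles are linear.

### 6.2 Growing Dimension

The constants above depend on $p$. The next bound is explicit.

**Theorem 6.2.** *If a model satisfies $\|m-|x|^2\|_\infty<\varepsilon$, then*
$$\bar k\ge\frac14\left(\frac{p-1}{2200\,\varepsilon}\right)^{(p-1)/2}.$$

The range of $|x|^2$ on $\mathcal X$ has length $p$, so a small fixed relative error requires exponentially many peaks. For example, $\varepsilon=10^{-4}(p-1)$ requires $\bar k\ge2^{p-3}$.

### 6.3 One Covariate

**Theorem 6.3.** *For $p=1$, every Lipschitz function is exactly the mode of a model with $k\equiv1$.*

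Thus no example with a single covariate could have revealed the restrictions of Section 4.

## 7 Conclusion

Linear quantiles permit every Lipschitz mode function of one covariate. With several covariates, an everywhere unique mode is ruled, and approaching a convex target requires many peaks. We found the exact order of this trade-off. The peaks in our construction are shallow, so the upper bounds describe what the model can represent and do not assert that these modes are easy to estimate.

## References

[1] F. Aurenhammer. Power diagrams: properties, algorithms and applications. *SIAM J. Comput.*, 16, 1987.

[2] Y.-C. Chen, C. R. Genovese, R. J. Tibshirani, and L. Wasserman. Nonparametric modal regression. *Ann. Statist.*, 44, 2016.

[3] O. Davydov, O. Kozynenko, and D. Skorokhodov. Optimal approximation order of piecewise constants on convex partitions. arXiv:1904.09005, 2019.

[4] R. A. DeVore. Nonlinear approximation. *Acta Numerica*, 7, 1998.

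[5] H. Federer. *Geometric Measure Theory*. Springer, 1969.

[6] E. S. Finn and E. Horta. Convolution mode regression. arXiv:2412.05736, 2024.

[7] G. C. R. Kemp and J. M. C. Santos Silva. Regression towards the mode. *J. Econometrics*, 170, 2012.

[8] R. Koenker. *Quantile Regression*. Cambridge University Press, 2005.

[9] N. Lambert, D. M. Pennock, and Y. Shoham. Eliciting properties of probability distributions. *ACM Conference on Electronic Commerce*, 2008.

[10] J. Milnor. On the total curvature of knots. *Ann. of Math.*, 52, 1950.

[11] H. Ohta and S. Hara. On estimation of conditional modes using multiple quantile regressions. arXiv:1712.08754, 2017.

[12] H. Ota, K. Kato, and S. Hara. Quantile regression approach to conditional mode estimation. *Electron. J. Statist.*, 13, 2019.

[13] J. D. Vaaler. A geometric inequality with applications to linear forms. *Pacific J. Math.*, 83, 1979.

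[14] Y. Yang and S. T. Tokdar. Joint estimation of quantile planes over arbitrary predictor spaces. *J. Amer. Statist. Assoc.*, 112, 2017.

[15] W. Yao and L. Li. A new regression model: modal linear regression. *Scand. J. Statist.*, 41, 2014.

[16] T. Zhang, K. Kato, and D. Ruppert. Bootstrap inference for quantile-based modal regression. *J. Amer. Statist. Assoc.*, 118, 2023.

# Appendix: Proofs

We use three standard geometric facts.

- *Coarea formula* [5]. For a Lipschitz function $u$ on a Euclidean domain or a $C^1$ hypersurface, $\int_F|\nabla u|$ is the integral over $t$ of the codimension-one measure of $F\cap\{u=t\}$. The same holds with a nonnegative weight.
- The surface area of convex bodies is monotone under inclusion.
- Every central hyperplane section of the unit cube has volume at least 1 [13].

## Proof of Theorem 4.1

Uniqueness and compactness of $\mathcal T$ make $\tau_m$ continuous. Each level set
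$$\{\tau_m=t\}=\{x: s(t|x)\le s(\tau|x)\text{ for all }\tau\}$$
is convex. A continuous function on an interval with connected level sets is monotone, so $\tau_m$ is monotone on every segment.

Let $U$ be the interior of $\mathcal X$. Fix $x_0\in U$ and put $t=\tau_m(x_0)$. The sets $U^+=U\cap\{\tau_m>t\}$ and $U^-=U\cap\{\tau_m<t\}$ are open and convex, and have convex complements in $U$. By separation, $U^\pm=U\cap\{a^\pm>0\}$ for affine functions $a^\pm$, where we take $a^\pm=-1$ for an empty set.

A zero of $a^+$ in $U$ lies in the closure of $U^+$, and hence outside $U^-$. Thus $a^+<0$ on $U^-$, and likewise $a^-<0$ on $U^+$.

Since $a^\pm(x_0)\le0$, there are $\lambda^\pm\ge0$, not both zero, such that $a=\lambda^+a^+-\lambda^-a^-$ vanishes at $x_0$. We have $a>0$ on $U^+$ and $a<0$ on $U^-$. The zero set of $a$ contains a hyperplane $H$ through $x_0$. On $H\cap U$, and by continuity on $H\cap\mathcal X$, we get $\tau_m=t$ and $m=Q(t|\cdot)$.

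Taking $x_0$ to be the center of the cube gives a segment of length 1 on which $m$ is affine. The second difference of $|x|^2-m$ at its endpoints and midpoint is $1/2$. Hence $4\|m-|x|^2\|_\infty\ge1/2$. ∎

## Lemmas for the Lower Bounds

Let $q\ge2$ and let $B$ be the closed unit ball of $\mathbb R^q$. A *finite system* consists of affine functions $Q_j,s_j$, $1\le j\le N$, with $Q_1\le\dots\le Q_N$ on $2B$. Let $j(x)$ minimize $s_j(x)$, with ties broken by a fixed priority order. Put
$$m(x)=Q_{j(x)}(x),\qquad k(x)=\operatorname{pk}\big((-s_j(x))_j\big).$$
Let $K\ge1$ be an upper bound for the mean of $k$ on $2B$. No constant below depends on the system or on $K$.

The *cell* $\Gamma_j$ is the closure of the convex set $\{x\in B:j(x)=j\}$. We consider only *active* indices, those whose cells have interior points. Their cells partition $B$ up to a null set. For distinct active $i,j$, the function $s_i-s_j$ is nonconstant, since otherwise one index would never be selected.

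For a list $J=(j_1<\dots<j_n)$ of active indices, define
$$a_i(x)=\frac{s_{j_i}(x)-s_{j_{i+1}}(x)}{|\nabla s_{j_i}-\nabla s_{j_{i+1}}|}=\nu_i^\top x-d_i,\qquad 1\le i<n.$$
Then
$$a_i\le0\ \text{ on }\Gamma_{j_i},\qquad a_i\ge0\ \text{ on }\Gamma_{j_{i+1}}.\tag{1}$$
In particular, $|\nu_i|=1$ and $|d_i|\le1$. With $\|a\|=\max_B|a|$, the *movement* of $J$ is
$$L(J)=\sum_{i=2}^{n-1}\|a_i-a_{i-1}\|=\sum_{i=2}^{n-1}\big(|\nu_i-\nu_{i-1}|+|d_i-d_{i-1}|\big).$$

**Lemma A.1 (Peaks bound movement).** *Let $J^1,J^2,\dots$ be lists such that $J^l$ lies entirely before $J^{l'}$ whenever $l<l'$. Then $\sum_lL(J^l)\le CK$.*

*Proof.* For $a=\nu^\top x-d$ with $|\nu|=1$ and $|d|\le1$, rotational symmetry gives
$$\int_{2B\cap\{a>0\}}(1,x)\,dx=(V(d),W(d)\nu),$$
where $V'\le-c$ and $W\ge c$ on $[-1,1]$. For two such functions $a,\tilde a$, the integrals differ by at most $3\operatorname{vol}(2B\cap\{a\tilde a<0\})$. The first coordinate controls $|d-\tilde d|$. The remaining coordinates control $|\nu-\tilde\nu|$, because $|\nu-\tilde\nu|\le2|W(d)\nu-W(\tilde d)\tilde\nu|/W(d)$. Hence
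$$\|a-\tilde a\|\le C\operatorname{vol}(2B\cap\{a\tilde a<0\}).$$

The inequality $a_{i-1}(x)a_i(x)<0$ says that $j_i$ is a strict interior local extremum of $(s_j(x))_{j\in J}$. The concatenation of the lists is a subsequence of $1,\dots,N$, so it has at most $2k(x)$ such extrema. Summing and integrating over $2B$ proves the lemma. ∎

From now on, fix $0<\mu\le\Lambda$. Call $G\in C^2(\mathbb R^q)$ *admissible* if all eigenvalues of $\nabla^2G$ lie in $[\mu,\Lambda]$ everywhere. Constants may depend on $q,\mu,\Lambda$.

**Lemma A.2 (Covering a convex hypersurface).** *Let $G$ be admissible with $\min G=-R^2$, $R>0$, and let $S=\{G=0\}$. Suppose that all cells in a list $J$ meet $S$ and have diameter at most $\delta\le1$. Then*
$$\operatorname{area}\Big(S\cap\bigcup_{j\in J}\Gamma_j\Big)\le\begin{cases}C\big(\delta+\sqrt{RL(J)}\big),&q=2,\\ C\delta^{q-2}\big(1+RL(J)\big),&q\ge3.\end{cases}$$

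*Proof.* **Step 1: a latitude function.** Admissibility gives $2\mu R^2\le|\nabla G|^2\le2\Lambda R^2$ on $S$. For a unit vector $\nu$, let $z_\nu\in S$ be the point with outer normal $\nu$. For $w\in S$, put $D_\nu(w)=\nu^\top(z_\nu-w)\ge0$. Taylor expansion of $0=G(w)-G(z_\nu)$ yields
$$RD_\nu(w)\asymp|w-z_\nu|^2.\tag{2}$$
Define
$$\Theta_\nu(w)=\sqrt{RD_{-\nu}(w)}-\sqrt{RD_\nu(w)}.$$
This is a strictly increasing function of $\nu^\top w$. We claim that
$$|\Theta_\nu(w)-\Theta_{\tilde\nu}(\tilde w)|\le C\big(|w-\tilde w|+R|\nu-\tilde\nu|\big).\tag{3}$$

For the dependence on $w$, consider $\phi(x)=G(x)-\nabla G(z_\nu)^\top(x-z_\nu)$. It is nonnegative and its Hessian is bounded by $\Lambda$. Thus $|\nabla\phi|^2\le2\Lambda\phi$, so $\sqrt\phi$ is Lipschitz with constant $\sqrt{\Lambda/2}$. On $S$ we have $\phi=|\nabla G(z_\nu)|D_\nu$, and $|\nabla G(z_\nu)|\asymp R$.

For the dependence on $\nu$, the support function of the strictly convex body $\{G\le0\}$ has gradient $z_\nu$. Hence $\nabla_\nu D_\nu(w)=z_\nu-w$. By (2), $|\nabla_\nu\sqrt{RD_\nu(w)}|\le CR$ wherever $D_\nu(w)>0$. Integrating along a great circle proves (3).

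**Step 2: area and oscillation.** Let $e$ be the outer unit normal at $w$. Since $e^\top(z_\nu-w)\le0$, we have $D_\nu(w)\le|\nu-e|\,|z_\nu-w|$. With (2), this gives $\sqrt{D_\nu(w)}\le C\sqrt R\,|\nu-e|$.

The component of $\nu$ tangent to $S$ has length $\frac12|\nu-e||\nu+e|$. Therefore, for $w\ne z_{\pm\nu}$, the gradient along $S$ satisfies
$$|\nabla_S\Theta_\nu|=\frac{\sqrt R}{4}|\nu-e||\nu+e|\big(D_\nu^{-1/2}+D_{-\nu}^{-1/2}\big)\ge c\big(|\nu+e|+|\nu-e|\big)\ge c .$$

Apart from the two poles, each level set of $\Theta_\nu$ bounds a convex body within a hyperplane. By monotonicity of surface area, its part in a ball of radius $\rho$ has $(q-2)$-dimensional measure at most $C\rho^{q-2}$. For $q=2$, it has at most two points. The coarea formula now gives, for compact $F\subset S$ and every $\nu$,
$$\operatorname{area}(F)\le C(\operatorname{diam}F)^{q-2}\Big(\max_F\Theta_\nu-\min_F\Theta_\nu\Big).\tag{4}$$

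**Step 3: summation.** Put $F_i=S\cap\Gamma_{j_i}$ and $L=L(J)$. By (3) and (4), each $F_i$ has area at most $C\delta^{q-1}$. We may therefore assume $n\ge3$.

Let $q=2$. On $F_i$ with $1<i<n$, (1) gives $a_{i-1}\ge0\ge a_i$. Both functions are within $L$ of $a_1$, so $|a_1|\le L$ there. The oscillation of $\Theta_{\nu_1}$ on $F_2\cup\dots\cup F_{n-1}$ is thus at most $2\sqrt{2RL}$. Apply (4) and add the two end sets.

Let $q\ge3$. For $i<n$, let $\theta_i^-$ and $\theta_i^+$ be the minimum and maximum of $\Theta_{\nu_i}$ on $F_i$. By (1), every value of $\Theta_{\nu_i}$ on $F_{i+1}$ is at least $\theta_i^+$. So (3) gives
$$\theta_i^+\le\theta_{i+1}^-+CR|\nu_{i+1}-\nu_i|,\qquad i\le n-2.$$
The sum telescopes:
$$\sum_{i<n}(\theta_i^+-\theta_i^-)\le\theta_{n-1}^+-\theta_1^-+CRL\le C(1+RL).$$
The last step uses (3), $F_i\subset B$ and $|\nu_{n-1}-\nu_1|\le L$. Apply (4) to each $F_i$ with $i<n$, and add $F_n$. ∎

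**Lemma A.3 (Volume of small cells).** *Let $0<\delta\le1$, and call a cell small if its diameter is at most $\delta$.*

*(i) The small cells have total volume at most $C\delta^{q-1}K$.*

*(ii) Let $g_0$ be admissible and $\varepsilon>0$. Let $E$ be the union, over small cells, of $\Gamma_j\cap\{|g_0-Q_j|\le\varepsilon\}$. Then*
$$\operatorname{vol}(E)\le\begin{cases}C(\delta+\sqrt{\varepsilon K}),&q=2,\\ C\delta^{q-2}(1+\varepsilon K),&q\ge3.\end{cases}$$

*Proof.* (i) List all small cells. By (1), a cell $\Gamma_{j_i}$ with $1<i<n$ lies in the slab $-\|a_i-a_{i-1}\|\le a_i\le0$. Its volume is therefore at most $C\delta^{q-1}\|a_i-a_{i-1}\|$. The two end cells contribute at most $C\delta^q$. Apply Lemma A.1.

(ii) Put $t_j=Q_j(0)$. Since $Q_{j+1}-Q_j\ge0$ on $2B$,
$$|\nabla Q_{j+1}-\nabla Q_j|\le(t_{j+1}-t_j)/2 .$$
Linear interpolation gives a bounded $\frac12$-Lipschitz map $b:\mathbb R\to\mathbb R^q$ such that $P_t(x)=t+b(t)^\top x$ satisfies $P_{t_j}=Q_j$. For $x\in B$, the difference quotients of $t\mapsto P_t(x)$ lie in $[\frac12,\frac32]$.

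Define $u:B\to\mathbb R$ by $P_{u(x)}(x)=g_0(x)$. Put $G_t=g_0-P_t$ and $S_t=\{G_t=0\}$, so that $\{u=t\}=S_t\cap B$. For $x,y\in B$,
$$G_{u(x)}(y)-G_{u(x)}(x)=P_{u(y)}(y)-P_{u(x)}(y)=\lambda\,(u(y)-u(x))\tag{5}$$
for some $\lambda\in[\frac12,\frac32]$. Hence $u$ is Lipschitz. Write $u(B)=[t_-,t_+]$. For $t>t_-$, the function $G_t$ is negative at a minimizer of $u$, so $R_t=\sqrt{-\min G_t}>0$. The set $\{u=t_-\}$ is null by strict convexity.

Recall that $|\nabla G_t|\asymp R_t$ on $S_t$. By (5), $|\nabla u|\ge cR_u$ almost everywhere. Also by (5), along any segment the derivative of $u$ has absolute value at most $CR_u$ wherever it exists and $u>t_-$. Integrating along the segment from a minimizer of $u$ to a maximizer, and separately applying the coarea formula, we get
$$\int_{t_-}^{t_+}\frac{dt}{R_t}\le C,\qquad \operatorname{vol}(E)\le C\int_{t_-}^{t_+}\frac{\operatorname{area}(E\cap S_t)}{R_t}\,dt.\tag{6}$$

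Let $J_t$ list the small cells that meet $S_t$ and satisfy $|t_j-t|\le2\varepsilon$. They cover $E\cap S_t$, because $|g_0(x)-Q_j(x)|\le\varepsilon$ implies $|u(x)-t_j|\le2\varepsilon$. Each $j$ belongs to $J_t$ for an interval of values of $t$, so $L(J_t)$ is measurable.

Since $t_j$ is nondecreasing in $j$, Lemma A.1 applies to the lists $J_{t+5i\varepsilon}$, $i\in\mathbb Z$. Integrating its conclusion over $t\in[0,5\varepsilon)$ gives
$$\int L(J_t)\,dt\le C\varepsilon K.\tag{7}$$
Insert Lemma A.2 into (6). For $q\ge3$, the claim follows from (6) and (7). For $q=2$, use in addition
$$\int_{t_-}^{t_+}\sqrt{L(J_t)/R_t}\,dt\le\Big(\int L(J_t)\,dt\Big)^{1/2}\Big(\int_{t_-}^{t_+}\frac{dt}{R_t}\Big)^{1/2}.\qquad∎$$

**Lemma A.4 (Volume of large cells).** *Let $g$ be continuous and $\omega>0$. Suppose that, for every affine $P$, the mean of $|g-P|$ on every segment in $B$ of length $\delta/2$ is at least $\omega$. Then the cells of diameter greater than $\delta$ have total volume at most $2^{q+1}\omega^{-1}\int_B|m-g|$.*

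*Proof.* Take $y,z\in\Gamma_j$ with $|y-z|>\delta$. Every point of $(\Gamma_j+y)/2$ lies on a chord of $\Gamma_j$ that is parallel to $z-y$ and has length at least $\delta/2$. These chords therefore fill volume at least $2^{-q}\operatorname{vol}(\Gamma_j)$.

Disjoint segments of length $\delta/2$ cover at least half of each such chord, so the mean of $|g-Q_j|$ on it is at least $\omega/2$. Fubini's theorem gives $\int_{\Gamma_j}|g-Q_j|\ge2^{-q-1}\omega\operatorname{vol}(\Gamma_j)$. Sum over $j$. ∎

**Lemma A.5 (Lower bounds for finite systems).**

*(a) For admissible $g_0$, $\int_B|m-g_0|\ge cK^{-2/q}$.*

*(b) Let $0<\alpha<2$. There is a function $g$, depending only on $q,\alpha,K$ and with $\alpha$-Hölder norm on bounded sets controlled independently of $K$, such that $\int_B|m-g|\ge cK^{-r(\alpha,q)}$.*

*Proof.* In case (a), set $\alpha=2$ and $g=g_0$. In both cases, put
$$\gamma=q-2+\max\{1,\alpha\},\qquad\delta=\kappa K^{-1/\gamma},$$
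where $\kappa\in(0,1]$ will be chosen below. In case (b), take
$$g_0(x)=|x|^2,\qquad g(x)=|x|^2+\delta^\alpha w(x/\delta),\qquad w(x)=\sum_{i=1}^q3^i\cos x_i .$$
The required Hölder bound holds uniformly in $\delta\le1$. In both cases, $|g-g_0|\le C_0\delta^\alpha$.

We first check that Lemma A.4 applies with $\omega=c\delta^\alpha$. In case (a), let $\phi$ be the restriction of $g-P$ to the segment, and put $h=\delta/6$. Then $\phi(t)-2\phi(t+h)+\phi(t+2h)\ge\mu h^2$. Integrating over $[0,h]$ gives $2\int|\phi|\ge\mu h^3$, as required.

In case (b), consider $t\mapsto w(x+tv)$ with $|v|=1$. The terms with the largest frequency $|v_i|$ cannot cancel, because $3^i>\sum_{l<i}3^l$. This function is therefore nonconstant, bounded and analytic, so it is not a polynomial on any interval. Its $L^1[0,\frac12]$ distance from the polynomials of degree at most two is positive, continuous in $(x,v)$, and periodic in $x$. By compactness, this distance is bounded below. Rescaling gives the claim.

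Put $\Delta=\int_B|m-g|$. Up to a null set, $B$ is covered by three sets:

- the cells of diameter greater than $\delta$, of volume at most $C\Delta\delta^{-\alpha}$ by Lemma A.4;
- the set $\{|m-g|>\delta^\alpha\}$, of volume at most $\Delta\delta^{-\alpha}$;
- the set $E$ of Lemma A.3, with $\varepsilon=(1+C_0)\delta^\alpha$.

If $\alpha\le1$, Lemma A.3(i) gives $\operatorname{vol}(E)\le C\kappa^{q-1}$. If $\alpha>1$, Lemma A.3(ii) gives the bound $C(\kappa+\kappa^{\alpha/2})$ for $q=2$, and $C(\kappa^{q-2}+\kappa^\gamma)$ for $q\ge3$.

None of these constants depends on $\kappa$. Choose $\kappa$ so that $\operatorname{vol}(E)\le\operatorname{vol}(B)/2$. Then $\Delta\ge c\delta^\alpha$, which is the claim since $\alpha/\gamma=r(\alpha,q)$. ∎

## Proof of Theorem 4.2

**Reduction to finite systems.** Restrict the model to finite grids in $\mathcal T$ whose mesh tends to zero. This gives finite systems whose planes are ordered on $\mathcal X$ and whose peak counts are at most $k(x)$. Their mode functions are uniformly bounded and converge to $m(x)$ wherever the minimizer is unique. By A2, they converge in $L^1$. It therefore suffices to treat finite systems on $\mathcal X$.

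**Localization.** By negating $g$ and the $Q_j$ and reversing the indices if necessary, assume that the $q$ eigenvalues are positive. Let the columns of $U\in\mathbb R^{p\times q}$ be corresponding orthonormal eigenvectors.

Let $P$ be the quadratic Taylor polynomial of $g$ at $x_0$. Let $\chi$ be smooth, compactly supported, and equal to 1 on the ball of radius 3. Put
$$g_*=P+\chi\big((\cdot-x_0)/\rho\big)(g-P).$$
As $\rho\to0$, $\nabla^2g_*\to\nabla^2g(x_0)$ uniformly on $\mathbb R^p$. Fix $\rho$ small, with the ball of radius $3\rho$ about $x_0$ inside $\mathcal X$. For $v$ orthogonal to the columns of $U$ with $|v|\le\rho$, the functions
$$y\mapsto g_*(x_0+v+\rho Uy)$$
are then admissible with common $\mu,\Lambda$. For $y\in2B$ they agree with the corresponding restrictions of $g$.

Let $K(v)$ be the mean of $k(x_0+v+\rho Uy)$ over $y\in2B$. By Lemma A.5(a), the $L^1$ error on this slice is at least $cK(v)^{-2/q}$. The mean of $K(v)$ over $v$ is at most $C\bar k$; when $q=p$, only $v=0$ occurs. Fubini's theorem and Jensen's inequality give $\|m-g\|_1\ge c_g\bar k^{-2/q}$. ∎

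## Proof of Theorem 4.3

Multiplying $Q$ by a positive constant scales $m$ and preserves $k$. Constant multiples of $\mathcal H^\alpha$ may therefore be used throughout.

**Part (ii).** For $\alpha\ge2$, apply Theorem 4.2 to a smooth compactly supported function equal to $|x|^2$ on $\mathcal X$.

For $\alpha<2$, reduce to finite systems as above and identify the ball inscribed in $\mathcal X$ with $2B$. The mean of $k$ on this ball is at most $CK$. Apply Lemma A.5(b) with $CK$ in place of $K$, and multiply the resulting function by a fixed smooth cutoff equal to 1 on $\mathcal X$.

**Part (i).** Since $\mathcal H^\alpha\subset C\mathcal H^2$ for $\alpha>2$, assume $\alpha\le2$ and use Algorithm 1.

*Step 1: the output is a model.* The sparsity is a positive multiple of $1+\eta'\ell(v,x)$, so A0 and A1 hold. Every minimizer of $\ell(\cdot,x)$ is a minimizing node $v_j$ with $1\le j\le N$, or lies between two adjacent minimizing nodes.

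The affine functions $\ell_{i,z}$ are pairwise distinct. For fixed $z$, their $x_p$-derivatives strictly decrease in $i$, since $\partial_pP_{i,z}\ge1$. For $z\ne\tilde z$, we have $\ell_{i,z}-\ell_{l,\tilde z}\ge\delta^2/2$ at points of $\mathcal X$ with $x'=\tilde z$. The minimizer is thus unique outside finitely many hyperplanes, and A2 holds.

*Step 2: the slices follow the level sets.* We claim that, if $|x'-z|\le\sqrt p\,\delta$, then
$$P_{i,z}(x)\ge0\ \Rightarrow\ \tilde g(x)\ge y_i-C\varepsilon,\qquad P_{i,z}(x)\le0\ \Rightarrow\ \tilde g(x)\le y_i+C\varepsilon.\tag{8}$$
For $\alpha\le1$, put $t=P_{i,z}(x)$. Since $|t|^\alpha\le\delta^\alpha+\delta^{\alpha-1}|t|$,
$$|\tilde g(x)-y_i-Mt|=|g(x)-g(\xi)|\le C\varepsilon+M|t|/2,$$
which gives (8).

For $\alpha>1$, we have $\partial_p\tilde g\in[1,3]$. The point $x^*=(x',x_p^*)$ with $P_{i,z}(x^*)=0$ is therefore within $C\delta$ of $\xi$. Taylor's theorem gives $|\tilde g(x^*)-y_i|\le C\varepsilon$. Both $\tilde g$ and $P_{i,z}$ increase in $x_p$, so (8) follows.

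*Step 3: accuracy.* Let $(i,z)$ minimize $\ell_{i,z}(x)$. The quantity $\ell_{i,z}(x)+|x'|^2$ is within $\delta^2/4$ of $|x'-z|^2$. Comparison with the column nearest to $x'$ gives
$$|x'-z|^2\le(p-1)\delta^2/4+\delta^2/2\le p\delta^2.$$
Comparison with the neighboring heights in the same column gives $P_{i,z}(x)\le0$ if $i<I$, and $P_{i-1,z}(x)\ge0$ if $i>0$. Moreover, $y_0\le\tilde g\le y_I$ on $\mathcal X$. By (8), $|\tilde g(x)-y_i|\le C\varepsilon$.

Step 1 now shows that every minimizer $v$ of $\ell(\cdot,x)$ satisfies $|v-\tilde g(x)|\le C\varepsilon$. The corresponding mode is within $\varepsilon$ of $v-Mx_p$. Hence $\|m-g\|_\infty\le C\delta^\alpha$.

*Step 4: peaks.* A *row* is a block of indices in which only $z_{p-1}$ varies. Along a row, the second differences of $\ell_{i,z}(x)$ are at least $2\delta^2-4(\delta^2/4)>0$. So on each row, $\ell(\cdot,x)$ is first nonincreasing and then nondecreasing.

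Attach each remaining linear piece to the preceding row if it is nondecreasing, and to the following row otherwise. This preserves the shape just described. Each resulting interval contains at most one of the points $u_i$ in the definition of $\operatorname{pk}(-\ell(\cdot,x))$. Therefore
$$k(x)\le(I+1)(1+1/\delta)^{p-2}\le C_1\delta^{-\gamma},\qquad\gamma=p-2+\max\{1,\alpha\}.$$

For $K\ge C_1$, take $1/\delta=\lfloor(K/C_1)^{1/\gamma}\rfloor$. Then $k\le K$ and the error is at most $CK^{-\alpha/\gamma}$. For $K<C_1$, a standard normal response independent of $x$ has one peak and error at most 1. ∎

## Proof of Theorem 6.1

Without crossing, the pairs $(\hat Q(\tau|\cdot),\hat s(\tau|\cdot))$, $\tau\in T$, form a finite system on $\mathcal X$. The proof of Theorem 4.2 then applies directly.

In general, Lemmas A.1, A.3(i) and A.4 remain valid, because they do not use the order of the $Q_j$. For $\delta=\kappa K^{-1/(q-1)}$ with $\kappa$ small, the small cells fill at most half of $B$. Lemma A.4 with $\omega=c\delta^2$ then gives $\int_B|m-g_0|\ge cK^{-2/(q-1)}$ for admissible $g_0$. Localize as in the proof of Theorem 4.2. ∎

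## Proof of Theorem 6.2

On a sufficiently fine grid in $\mathcal T$, the finite system has uniform error at most $\varepsilon$. Otherwise, a convergent subsequence of offending pairs $(x,\tau)$ would yield a global mode with error at least $\varepsilon$.

Consider the cells of this system in $[\frac14,\frac34]^p$ that have interior points. On a segment of length $l$ within a cell, the second difference of $|x|^2-Q_j$ gives $l^2/2\le4\varepsilon$. So each cell has diameter at most $\delta=\sqrt{8\varepsilon}$.

Let $j^-$ and $j^+$ be the neighbors of $j$ among the indices of these cells. Put
$$W_j=\{s_j<s_{j^-}\}\cap\{s_j<s_{j^+}\},$$
omitting a condition if the neighbor does not exist. The set $W_j$ contains the interior of cell $j$, and each $x\in\mathcal X$ lies in at most $k(x)$ of these sets.

There is a half $H_j$ of a hyperplane through the origin with $W_j+H_j\subset W_j$. Indeed, take directions along which $s_j-s_{j^-}$ is constant and $s_j-s_{j^+}$ does not increase. By the cube section bound and central symmetry, $H_j\cap[-\frac14,\frac14]^p$ has $(p-1)$-dimensional volume at least $2^{-p}$.

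Let $\sigma$ be the volume of the unit ball of $\mathbb R^{p-1}$. A maximal subset of $H_j\cap[-\frac14,\frac14]^p$ with mutual distances greater than $\delta$ has at least $2^{-p}/(\sigma\delta^{p-1})$ points. Translating the interior of cell $j$ by these points gives disjoint subsets of $W_j\cap\mathcal X$. The cells have total volume $2^{-p}$, so
$$\bar k\ge\sum_j\operatorname{vol}(W_j\cap\mathcal X)\ge\frac{4^{-p}}{\sigma\delta^{p-1}}.$$
The theorem follows from $\sigma\le(2\pi e/(p-1))^{(p-1)/2}$ and $256\pi e<2200$. ∎

## Proof of Theorem 6.3

Extend the given function $g$ to a Lipschitz function on $\mathbb R$. Choose $M$ so that all difference quotients of $G(x)=g(x)+Mx$ are at least 2. For $|b|\le1$, the equation $G(\zeta)=a+b\zeta$ has a unique root $\zeta(a,b)$. This root is continuous in $(a,b)$ and 1-Lipschitz in $a$.

For $0<\eta\le1$, put $b(\tau)=-\eta\tau^2/2$ and solve
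$$a''=\eta\,\zeta(a,b),\qquad a(0)=G(0)-1,\qquad a'(0)=G(1)-G(0)+2$$
on $[0,1]$. Write $\zeta(\tau)=\zeta(a(\tau),b(\tau))$. As $\eta\to0$, the solution $a$ converges in $C^1$ to the increasing affine function running from $G(0)-1$ to $G(1)+1$.

Consequently, for small $\eta$, we have $\zeta(0)<0$ and $\zeta(1)>1$. Moreover, $a'+b'x>0$ for all $x$ in an interval containing the range of $\zeta$. For $\tau'>\tau$, it follows that
$$a(\tau')+b(\tau')\zeta(\tau)>G(\zeta(\tau)),$$
and hence $\zeta(\tau')>\zeta(\tau)$.

Set $Q(\tau|x)=a(\tau)+(b(\tau)-M)x$. Then $s>0$ and $\partial_\tau s(\tau|x)=\eta(\zeta(\tau)-x)$. For each $x\in[0,1]$, this derivative changes sign exactly once, from negative to positive, at a point of the compact interval $\zeta^{-1}([0,1])\subset(0,1)$. At that point $Q(\tau|x)=G(x)-Mx=g(x)$. ∎
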